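# Nearly Matching Optimized Random Features without Seeing the Data: One Frequency Distribution for Every Input Distribution in Every Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

For the Gaussian kernel, optimized random features (RFs) can reduce the number of Fourier frequencies exponentially compared with the standard bound for conventional RFs. Their distribution depends on the data, and sampling from it has been proposed as an application of quantum machine learning (QML). We prove that the exponential saving needs neither the data nor a quantum computer. It suffices to multiply each conventional frequency by a random power of $\sqrt2$.

For every input distribution in every dimension, these *dilated RFs* reach squared error $\lambda$ with a number of features polynomial in the degree of freedom $d(\lambda)$. For every $\theta>0$, they also reach it with $d(\lambda^{C_\theta})^{1+\theta}$ features. Both bounds hold up to powers of $\log\log(1/\lambda)$, with no dependence on the dimension, radius or tails of the data. We deduce a classical algorithm whose classification error converges exponentially under a low-noise condition, with dimension-free constants. We also show that the theorem fails for another translation-invariant kernel.

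## 1 Introduction

*Background.* — RFs (Rahimi and Recht, 2007) replace a kernel machine on $\mathbb R^D$ by the model

$$\hat f_{\Omega,\alpha}(x)=\sum_{v\in\Omega}\big(\alpha_{v,0}\cos(v\cdot x)+\alpha_{v,1}\sin(v\cdot x)\big).\tag{1}$$

The list $\Omega$ of $M$ frequencies is random, and only $\alpha$ is trained. Let $\rho$ be the input distribution and $\mathcal F$ the reproducing kernel Hilbert space (RKHS). The frequencies serve their purpose if

$$\min_\alpha\|\hat f_{\Omega,\alpha}-f\|_{L^2(\rho)}^2\le\lambda\|f\|_{\mathcal F}^2\qquad\text{for all }f\in\mathcal F.\tag{2}$$

Conventional RFs are drawn from the Fourier transform of the kernel, and their general guarantee requires about $1/\lambda$ features. Bach (2017) showed that sampling by leverage scores gives (2) with probability $1-\epsilon$ using $M=O(d(\lambda)\log(d(\lambda)/\epsilon))$ features. Here $d(\lambda)$ is the degree of freedom, defined in (3). For the Gaussian kernel, it can be poly-logarithmic in $1/\lambda$.

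These optimized RFs depend on $\rho$. Yamasaki, Subramanian, Sonoda and Koashi (2020) gave a quantum algorithm for sampling them. Building on Sun, Gilbert and Tewari (2018), Yamasaki and Sonoda (2021) used that algorithm for classification with exponential error convergence. Their case for QML rests on the small number of features that optimization provides.

*Problem and results.* — We ask whether this small number requires optimization at all. Let $\tau_t$ be the Gaussian distribution $\mathrm N(0,tI_D)$, and normalize the Gaussian kernel so that conventional RFs follow $\tau_1$. We call frequencies drawn from

$$\nu=\sum_{j\ge0}\frac{\tau_{2^j}}{(j+1)(j+2)}$$

*dilated RFs*. This distribution depends on neither $\rho$ nor $\lambda$, and one sample takes expected time $O(D)$. Below, $\widetilde O$ hides only powers of $\log\log(1/\lambda)$ and constants independent of $D$ and $\rho$.

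1. (Theorem 1(a)) For every $D$ and every $\rho$, $M=\widetilde O(d(\lambda)^C\log(1/\epsilon))$ dilated RFs achieve (2). The constant $C$ is absolute.
2. (Theorem 1(b)) For every $\theta\in(0,1]$, $M=\widetilde O(d(\lambda^{C_\theta})^{1+\theta}\log(1/\epsilon))$ dilated RFs also achieve (2). If $d(\lambda^2)=O(d(\lambda))$, as when $d(\lambda)$ grows like a power of $\log(1/\lambda)$, this is nearly linear in $d(\lambda)$.
3. (Theorem 2) Under the low-noise condition, dilated RFs give a classification error that decays exponentially in the numbers of features and labels.
4. (Proposition 12) For an additive cosine kernel, $O(1)$ optimized RFs can suffice where every data-independent choice needs order $1/\lambda$ frequencies. Theorem 1 is therefore not a general fact about RFs.

The closest earlier results concern data-independent spectral approximation of Gaussian kernel matrices. Avron et al. (2017) use a modified frequency distribution, with a bound that depends on the radius of the data and is exponential in $D$. Erdélyi, Musco and Musco (2020) obtain a bound polynomial in the degree of freedom for arbitrary data when $D=1$. They expect an extension of their bounds to be exponential in $D$. Ahle et al. (2020) treat high-dimensional data of bounded radius with polynomial sketches, which lie outside the model (1). For function approximation, Ming and Yu (2026) prove spectral convergence on bounded domains, with rates governed by the ambient dimension.

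To our knowledge, no earlier guarantee for data-independent Fourier features is governed by the degree of freedom alone in every dimension. Our guarantee is (2), which is the one used for learning. We do not claim a two-sided approximation of the kernel matrix.

*Impact in the field of QML.* — Isogai, Murao and Yamasaki (2026) showed that the quantum sampler can be simulated classically with polynomial overhead. Both samplers require access to the input distribution, and both runtime bounds are polynomial in $1/\lambda$ even when $d(\lambda)$ is poly-logarithmic. Our result removes the sampling problem. For the Gaussian kernel, whenever the guarantee for optimized RFs is poly-logarithmic in $1/\lambda$, a poly-logarithmic number of suitable frequencies can be drawn before any data are collected.

## 2 Setting of Classification with Dilated Random Features

After rescaling the inputs, the kernel is $k(x,x')=\exp(-\|x-x'\|^2/2)$. We write $k_x=k(x,\cdot)\in\mathcal F$. The functions $e_v(x)=\mathrm e^{\mathrm iv\cdot x}$ are unit vectors in the complex space $L^2(\rho)$. Scalars added to operators denote multiples of the identity. For $t\ge0$, define

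$$\Sigma_t=\mathbb E_{v\sim\tau_t}|e_v\rangle\langle e_v|,\qquad d_t(\lambda)=\operatorname{Tr}\Sigma_t(\Sigma_t+\lambda)^{-1},\qquad \ell_t(v)=\langle e_v|(\Sigma_t+\lambda)^{-1}|e_v\rangle.\tag{3}$$

The integral operator of $k$ is $\Sigma=\Sigma_1$, and the degree of freedom is $d=d_1$. Optimized RFs have density $\ell_1/d(\lambda)$ with respect to $\tau_1$.

The operator $\Gamma=\mathbb E_{x\sim\rho}|k_x\rangle\langle k_x|$ on $\mathcal F$ has the same nonzero eigenvalues as $\Sigma$. Following Bach (2013), we also use the maximal degree of freedom

$$d_\infty(\lambda)=\operatorname*{ess\,sup}_{x\sim\rho}\,\langle k_x|(\Gamma+\lambda)^{-1}|k_x\rangle\ \ge\ d(\lambda).$$

Our approximation theorem assumes nothing about $\rho$. For classification, we observe independent copies of $(X,Y)$ with $X\sim\rho$ and $Y\in\{-1,+1\}$. We make the following assumptions.

1. The function $f^*(x)=\mathbb E[Y|X=x]$ belongs to $\mathcal F$, and $\|f^*\|_{\mathcal F}\le R$ for some $R\ge1$.
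2. The low-noise condition $|f^*(X)|>\delta$ holds almost surely, where $0<\delta<1$.
3. Arithmetic operations, elementary functions and scalar Gaussian samples have unit cost.

Let $\mathcal R(\hat y)=\Pr[\hat y(X)\ne Y]$ be the classification error and $\mathcal R^*$ its minimum. The goal is $\mathbb E[\mathcal R(\hat y)-\mathcal R^*]\le\epsilon$. Throughout, $\lambda,\epsilon\in(0,1/2]$.

## 3 Main Results

Section 3.1 describes the algorithm. Section 3.2 states the guarantees and explains their proofs.

### 3.1 Algorithm

**Algorithm 1** Classification with dilated RFs.

**Require:** Number $n$ of frequencies per scale, largest variance $T$, number $V$ of votes, number $N_1$ of examples per vote, ridge parameter $\mu$.

1. Repeat the following $V$ times independently.
   - Form $\Omega$ by drawing $n$ independent frequencies from each $\tau_{2^j}$ with $1\le2^j\le T$.
   - On $N_1$ fresh examples, minimize $\sum_i(y_i-\hat f_{\Omega,\alpha}(x_i))^2+\mu\|\alpha\|_2^2$.
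2. Return the majority vote of the $V$ classifiers $\operatorname{sign}\hat f_{\Omega,\alpha}$.

*Sampling dilated RFs.* — We denote the list in Step 1 by $\Omega(n,T)$. It is a stratified version of sampling from $\nu$, and only $O(\log\log(1/\lambda))$ scales are needed. Combining several scales is a familiar heuristic (e.g., Wang, Wang and Perdikaris, 2021).

Importance sampling does not explain why it works here. In high dimension, $\tau_1$ and $\tau_2$ are almost mutually singular, so importance weights would effectively discard every dilated frequency.

### 3.2 Generalization Property and Runtime

The formal statements are Theorems 3 and 4 in the Appendices.

**Theorem 1 (Informal. Approximation property of dilated RFs).** *For every $D$ and $\rho$, $M$ independent samples from $\nu$ achieve (2) with probability at least $1-\epsilon$, for either of the following choices:*

*(a) $M=\widetilde O\big(d(\lambda)^C\log(1/\epsilon)\big)$, where $C$ is an absolute constant;*

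*(b) $M=\widetilde O\big(d(\lambda^{C_\theta})^{1+\theta}\log(1/\epsilon)\big)$, where $\theta\in(0,1]$ is arbitrary and $C_\theta$ depends only on $\theta$.*

*The coefficients can be chosen with $\|\alpha\|_2\le\operatorname{poly}(M)\|f\|_{\mathcal F}$.*

**Theorem 2 (Informal. Generalization property of Algorithm 1).** *Fix $\theta\in(0,1]$. Let $s$ bound $d_\infty$ at a sufficiently large constant power of $\lambda=\delta^2/(200sR^2)$. Then Algorithm 1 achieves expected excess error $\epsilon$ with*

$$M=\widetilde O\big(s^{1+\theta}\log(1/\epsilon)\big)\ \text{ features},\qquad N=\widetilde O\big((s^2+s/\delta^2)\log(1/\epsilon)\big)\ \text{ labels}.$$

Any choice of frequencies satisfying (2) must have $2M$ at least the number of eigenvalues of $\Sigma$ above $\lambda$. When that number is comparable to $d(\lambda^{C_\theta})$, part (b) is optimal among all choices of frequencies, up to the exponent $\theta$ and the factors in $\widetilde O$.

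*Advantage in terms of runtime.* — Algorithm 1 runs in time $\widetilde O(\operatorname{poly}(s)\,D\,\delta^{-2}\log(1/\epsilon))$, and a prediction takes time $O(MD)$. It uses no unlabeled examples.

For comparison, Yamasaki and Sonoda (2021) need about $DR^2/\delta^2$ quantum operations per feature. Their label bound is about $R^4\delta^{-4}q_{\min}^{-2}\log(1/\epsilon)$, where $q_{\min}$ is the smallest optimized density among the sampled features. When $s$ is poly-logarithmic in $R/\delta$, our runtime is poly-logarithmic in $R$ and nearly quadratic in $1/\delta$. In exchange, Theorem 2 uses $d_\infty$ in place of $d$ and returns a vote over several models.

Proposition 11 gives examples. If the data lie on $P$ unknown bounded polynomial patches of dimension $D_0$, then $d(\lambda)=O(P\log^{D_0}(1/\lambda))$. This holds whatever the ambient dimension and the distances between patches. Theorem 1(b) gives nearly this number of features.

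*Proof techniques.* — Accuracy $\lambda$ depends on frequencies that $\tau_1$ produces with probability as small as $\lambda$. We represent these rare features as linear combinations of typical dilated ones.

- **Dilated features stay near a small subspace.** We prove the dimension-free inequality
$$\mathbb E_{v\sim\tau_m}\,\ell_1(v)^{1/m}\le1+d(\lambda)\qquad(m=1,2,\dots).$$
The proof repeats one Gaussian step of variance $1/m$ a total of $m$ times. Its cost is bounded as if the steps were independent, with total variance $1$, while the displacement has variance $m$. See Appendix A.
- **Linear relations can be translated.** Multiplying a relation among features by $e_w$ shifts every frequency by $w$ and preserves the error. We use this to bound the dimension of the features that a sample fails to represent. See Appendix B.
- **Failures become rare at smaller scales.** We alternate sampling, translation and Gaussian hypercontractivity for $O(1/\theta)$ rounds. This reduces the $\tau_1$-probability of an unrepresented feature to $\lambda/2$. See Appendices C and D.
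- **The test point can be included in the analysis.** Exponential convergence rests on pointwise error bounds (Pillaud-Vivien, Rudi and Bach, 2018). Since our features ignore the data, we can apply Theorem 1 to a distribution that gives the test point mass $1/2$. This replaces the Sobolev embedding used by Yashima, Nitanda and Suzuki (2021) and Yamasaki and Sonoda (2021). See Appendix E.

## 4 Conclusion

For the Gaussian kernel, one fixed frequency distribution attains the guarantee of optimized RFs up to a polynomial, for all data in all dimensions. When the degree of freedom grows like a power of $\log(1/\lambda)$, the polynomial is nearly linear. Optimization can still give an unbounded advantage for other kernels.

Our constants are large, and we have not tried to reduce them. The proof gives $C_\theta=\exp(O(\theta^{-1}\log(2/\theta)))$. The best exponent in Theorem 1(a) remains open.

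# Appendices

Appendix A bounds leverage scores of dilated frequencies. Appendices B and C show that a small sample represents all but very rare features. Appendices D and E prove the main theorems, and Appendix F gives examples and the separation.

For a finite list $\Omega$, write $S_\Omega=\sum_{v\in\Omega}|e_v\rangle\langle e_v|$.

**Theorem 3 (Approximation property of dilated RFs).** *There are an absolute constant $C$ and, for each $\theta\in(0,1]$, a constant $C_\theta$ with the following property. Let $\rho$ be any probability distribution on $\mathbb R^D$, let $s$ be an integer, and let $\Omega=\Omega(n,T)$.*

*(a) Suppose that*
$$s\ge\max\{d(\lambda),\ln\ln(1/\lambda),C\},\qquad n\ge s^C,\qquad T\ge C\Big(1+\frac{\ln(1/\lambda)}{\ln s}\Big).$$
*Then $\Sigma\preceq3S_\Omega+\lambda$ with probability at least $0.99$.*

*(b) Suppose that*
$$s\ge\max\{d(\lambda^{C_\theta}),C_\theta\},\qquad n\ge(2s)^{1+\theta},\qquad T\ge C_\theta\Big(1+\frac{\ln(1/\lambda)}{\ln s}\Big).$$
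*Then $\Sigma\preceq s^{C_\theta}S_\Omega+\lambda$ with probability at least $0.99$.*

*Whenever $\Sigma\preceq B^2S_\Omega+\lambda$, the guarantee (2) holds with $\|\alpha\|_2\le B\|f\|_{\mathcal F}$.*

**Theorem 4 (Generalization property of Algorithm 1).** *For each $\theta\in(0,1]$ there is a constant $C'_\theta$ with the following property. Under the assumptions of Section 2, let $s$ be an integer and $\lambda=\delta^2/(200sR^2)$. Suppose that*
$$s\ge\max\{d_\infty(\lambda^{C'_\theta}),\ \ln\ln(1/\lambda),\ C'_\theta\}.$$
*Run Algorithm 1 with*
$$n=\lceil(8s)^{1+\theta}\rceil,\qquad T=C_\theta\Big(1+\frac{\ln(1/\lambda)}{\ln s}\Big),\qquad \mu=\frac1{(4s)^{C_\theta}R^2},$$
$$N_1=\lceil1200(s^2+s/\delta^2)\rceil,\qquad V=\lceil\log_2(1/\epsilon)\rceil.$$
*Then its output satisfies $\mathbb E[\mathcal R(\hat y)-\mathcal R^*]\le\epsilon$.*

## A Leverage scores of dilated frequencies

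For a positive trace-class operator $S$, put $\mathsf d(S)=\operatorname{Tr}S(S+\lambda)^{-1}$. Completing the square gives

$$\mathsf d(S)=\min_B\big\{\operatorname{Tr}BB^*+\lambda^{-1}\operatorname{Tr}(1-B)S(1-B)^*\big\},$$

where $B$ ranges over Hilbert–Schmidt operators. Hence $\mathsf d$ is concave and unitarily invariant. Also, every finite-rank orthogonal projection $\Pi$ satisfies

$$\mathsf d(S)\le\operatorname{rank}\Pi+\lambda^{-1}\operatorname{Tr}(1-\Pi)S.\tag{4}$$

If $\Pi$ projects onto the eigenvectors of $S$ with eigenvalues above $\lambda$, then

$$\operatorname{rank}\Pi\le2\mathsf d(S),\qquad\operatorname{Tr}(1-\Pi)S\le2\lambda\,\mathsf d(S),\qquad1-\Pi\preceq2\lambda(S+\lambda)^{-1}.\tag{5}$$

Let $U_w$ be multiplication by $e_w$. This operator is unitary, and

$$U_we_v=e_{v+w},\qquad\mathbb E_{w\sim\tau_h}U_w\Sigma_tU_w^*=\Sigma_{t+h}.\tag{6}$$

**Lemma 5 (Change of bandwidth).** *The function $t\mapsto d_t(\lambda)$ is nondecreasing. For every positive integer $J$,*
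$$d_J(\lambda)\le(2d(\lambda))^J+2Jd(\lambda).$$

**Proof.** Monotonicity follows from (6), concavity and unitary invariance.

The kernel of $\Sigma_J$ is $k^J$. Thus $\Sigma_J$ has the same nonzero eigenvalues as $\mathbb E_x|k_x^{\otimes J}\rangle\langle k_x^{\otimes J}|$. Let $\Pi$ be the projection in (5) for $\Gamma$. Since $\|k_x\|=1$,

$$\mathbb E_x\big\|(1-\Pi^{\otimes J})k_x^{\otimes J}\big\|^2=\mathbb E_x\big[1-\|\Pi k_x\|^{2J}\big]\le J\operatorname{Tr}(1-\Pi)\Gamma\le2J\lambda d(\lambda).$$

Now apply (4) with $\Pi^{\otimes J}$. ∎

**Proposition 6 (Dilation inequality).** *For every $t>0$ and every positive integer $m$,*
$$\mathbb E_{v\sim\tau_{mt}}\,\ell_t(v)^{1/m}\le1+d_t(\lambda).$$

**Proof.** Let $g\sim\tau_{t/m}$, so that $mg\sim\tau_{mt}$. Put $A_j=\Sigma_{jt/m}+\lambda$ and

$$X_j=\operatorname{Tr}\big[A_j^{-1}U_g\Sigma_{(j-1)t/m}U_g^*\big],\qquad j=1,\dots,m.$$

By (6) and Lemma 5, $\mathbb EX_j=d_{jt/m}(\lambda)\le d_t(\lambda)$.

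Every positive trace-class $S$ satisfies $S\preceq\operatorname{Tr}[A_j^{-1}S]\,A_j$. Since also $\lambda\preceq A_j$, we have

$$U_gA_{j-1}U_g^*\preceq(1+X_j)A_j.$$

We chain these $m$ inequalities, all with the same $g$. Since $|e_0\rangle\langle e_0|=\Sigma_0\preceq A_0$, this gives

$$|e_{mg}\rangle\langle e_{mg}|\preceq U_g^mA_0(U_g^*)^m\preceq\prod_{j=1}^m(1+X_j)\,A_m.$$

Thus $\ell_t(mg)\le\prod_j(1+X_j)$. By the arithmetic–geometric mean inequality, $\ell_t(mg)^{1/m}\le1+\frac1m\sum_jX_j$. Taking expectations finishes the proof. ∎

We will use the following consequence. Let $r\ge\max\{2,2d_t(\lambda)\}$, and let $W$ be spanned by the eigenvectors of $\Sigma_t$ with eigenvalues above $\lambda$. By (5), Proposition 6 and Markov's inequality, every positive integer $m$ satisfies

$$\dim W\le r,\qquad\tau_{mt}\big\{v:\operatorname{dist}(e_v,W)^2>2\lambda r^{5m}\big\}\le r^{-4}.\tag{7}$$

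## B Sampling and translation of linear relations

Fix $\eta>0$, a positive integer $r$, and a subspace $W\subset L^2(\rho)$ of dimension at most $r$. Define

$$\mathcal N=\{v:\operatorname{dist}(e_v,W)^2\le\eta\},\qquad\|f\|_\Omega^2=\langle f|(S_\Omega+\eta)^{-1}|f\rangle.$$

The Hilbert norm $\|\cdot\|_\Omega$ measures the cost of representing $f$ with $\Omega$. It does not increase when $\Omega$ grows, and it satisfies:

- $\|f\|_\Omega\le\|f\|/\sqrt\eta$;
- $\|e_v\|_\Omega\le1$ for $v\in\Omega$;
- $\|f\|_\Omega\le L$ if and only if $|f\rangle\langle f|\preceq L^2(S_\Omega+\eta)$.

Take any $v_0,\dots,v_r\in\mathcal N$. The projections of their features onto $W$ are linearly dependent. Dividing a dependency by a coefficient of largest modulus gives

$$\Big\|\sum_{j=0}^rc_je_{v_j}\Big\|\le(r+1)\sqrt\eta,\qquad|c_j|\le1\text{ for all }j,\qquad c_j=1\text{ for some }j.\tag{8}$$

Call a finite list of frequencies *$(\Omega,b)$-independent* if each of its features has $\|\cdot\|_\Omega$-distance at least $b$ from the span of the others. By (8), an $(\emptyset,r+2)$-independent list in $\mathcal N$ has at most $r$ members.

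The first lemma combines two standard devices: bases of maximal volume (Awerbuch and Kleinberg, 2008) and the leave-one-out sampling argument (Gärtner and Welzl, 2001).

**Lemma 7 (Sampling).** *Fix $\Omega$, $b>0$ and a Borel set $E\subset\mathbb R^D$. Suppose that every $(\Omega,b)$-independent list in $E$ has at most $c$ members. If $\Omega'$ consists of $n$ independent samples from $\tau_t$, then*
$$\mathbb E\,\tau_t\{v\in E:\|e_v\|_{\Omega\cup\Omega'}>b+c\}\le c/n.$$

**Proof.** Draw $n+1$ independent frequencies $v_0,\dots,v_n$. For a set $I$ of indices, let $\operatorname{vol}(I)$ be the square root of the Gram determinant of $(e_{v_i})_{i\in I}$ in $\|\cdot\|_\Omega$, with $\operatorname{vol}(\emptyset)=1$. Choose $I\subset\{i:v_i\in E\}$ to maximize $b^{-|I|}\operatorname{vol}(I)$.

Deleting an index cannot increase this quantity. Hence the selected list is $(\Omega,b)$-independent, and $|I|\le c$.

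For $i\notin I$ with $v_i\in E$, write $e_{v_i}=\sum_{j\in I}c_je_{v_j}+f$, where $f$ is orthogonal to the selected features in the inner product of $\|\cdot\|_\Omega$. Adding $i$ multiplies the volume by $\|f\|_\Omega$, so $\|f\|_\Omega\le b$. Exchanging $j$ for $i$ multiplies the volume by at least $|c_j|$, so $|c_j|\le1$.

Therefore $e_{v_i}$ has cost at most $b+c$ relative to $\Omega$ together with the other $n$ samples. At most $c$ indices have $v_i\in E$ and violate this bound. By exchangeability, index $0$ does so with probability at most $c/(n+1)$. ∎

Shifting a relation among exponentials also appears in the one-dimensional arguments of Chen, Kane, Price and Song (2016). Here we shift many relations at once to obtain a dimension bound.

**Lemma 8 (Translation).** *Let $L\ge1$, $h>0$ and $0<p\le1/4$. Define*
$$\mathcal G=\{v\in\mathcal N:\|e_v\|_\Omega\le L\},\qquad E=\Big\{u:\Pr_{w\sim\tau_h}[u+w\notin\mathcal G]\le p\Big\}.$$
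*Every $(\Omega,4rL)$-independent list in $E$ has at most $8pr$ members.*

**Proof.** Let $u_1,\dots,u_c$ be such a list. Put $q=\lfloor1/(2p)\rfloor\ge1/(4p)$, and draw $a_0,\dots,a_q$ independently from $\tau_{h/2}$. Call a pair $(l,i)$ with $1\le l\le c$ and $1\le i\le q$ *clean* if

$$u_l+a_i-a_j\in\mathcal G\qquad\text{for all }j\in\{0,\dots,q\}\setminus\{i\}.$$

Each pair is clean with probability at least $1-qp\ge1/2$. Fix an outcome with at least $cq/2$ clean pairs.

Suppose that there are $r+1$ clean pairs. Their frequencies $u_l+a_i-a_0$ belong to $\mathcal N$, so (8) applies to them. Let $(l_0,i_0)$ be a pair with coefficient $1$. Applying $U_{a_0-a_{i_0}}$ to the relation gives

$$\Big\|\sum_{(l,i)}c_{l,i}\,e_{u_l+a_i-a_{i_0}}\Big\|_\Omega\le r+1.$$

The terms with $i=i_0$ are $e_{u_{l_0}}$ and multiples of $e_{u_l}$ with $l\ne l_0$. There are at most $r$ other terms, and cleanliness gives each of them cost at most $L$. So $e_{u_{l_0}}$ lies within distance $rL+r+1<4rL$ of the span of the other $e_{u_l}$. This contradicts independence.

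Hence $cq/2\le r$, which gives $c\le8pr$. ∎

We also need hypercontractivity (Nelson, 1973). Let $g,g'$ be independent standard Gaussian vectors, let $0<\varrho<1$ and $a>1$, and put $q=1+(a-1)/\varrho^2$. The theorem states that

$$\big\|\mathbb E[F(\varrho g+\sqrt{1-\varrho^2}\,g')\mid g]\big\|_{L^q}\le\|F(g)\|_{L^a}.$$

**Lemma 9 (Passing to a smaller scale).** *Let $t>t'>0$, $0<\xi<1/2$ and $0<\beta\le1$. If $\tau_t(Z)\le\beta$, then*
$$\tau_{t'}\Big\{u:\Pr_{w\sim\tau_{t-t'}}[u+w\in Z]>\beta^{1-2\xi}\Big\}\le\beta^{\xi^2t/t'}.$$

**Proof.** Apply hypercontractivity to the indicator of $Z/\sqrt t$, with $\varrho^2=t'/t$ and $a=1/(1-\xi)$. Then $q\ge\xi t/t'$, and the conditional probability has $L^q$ norm at most $\beta^{1-\xi}$. Markov's inequality bounds the displayed measure by $\beta^{\xi q}$. ∎

## C Representation of rare features

We keep the notation of Appendix B.

**Proposition 10 (Representation outside an exponentially small set).** *Let $K\ge6$ be an integer, let $Q$ be the least power of two with $Q\ge48K^2$, and put $\kappa=8Q^K$. Let $m\ge1$ be a power of two. Suppose that*
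$$r\ge3^K,\qquad n\ge r^{1+6/K},\qquad T\ge\kappa m,$$
*and that $\tau_t(\mathcal N^c)\le r^{-4}$ for every power of two $t\in[m,\kappa m]$. Then, with probability at least $1-10Kr^{-3/(2K)}$, the list $\Omega=\Omega(n,T)$ satisfies*
$$\tau_1\{u:\|e_u\|_\Omega>(6r)^{K+1}\}\le r^{-m}.$$

**Proof.** For $j=1,\dots,K$, put

$$t_j=8mQ^{K-j},\qquad\beta_j=r^{-3j/K},\qquad L_j=(6r)^j.$$

Let $\Omega_j\subset\Omega$ consist of the samples at the scales $t_1,\dots,t_j$. Define

$$\mathcal G_j=\{v\in\mathcal N:\|e_v\|_{\Omega_j}\le L_j\}.$$

We say that round $j$ succeeds if $\tau_{t_j}(\mathcal G_j^c)\le\beta_j$. Write $\zeta=r^{-3/(2K)}$, so that $\zeta\le1/4$. We show that each round fails with probability at most $10\zeta$, given that the earlier rounds succeeded.

*First round.* Apply Lemma 7 to the empty list, with $E=\mathcal N$, $b=r+2$ and $c=r$. Since $b+c\le L_1$,

$$\mathbb E\,\tau_{t_1}(\mathcal G_1^c)\le r^{-4}+r/n\le2\zeta\beta_1.$$

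Markov's inequality gives the claim for this round.

*From round $j$ to round $j+1$.* Condition on $\Omega_j$, and suppose that round $j$ succeeded. Put $\xi=1/(4K)$ and $p=\beta_j^{1-2\xi}$. Since $r^{-3}\le\beta_j\le\zeta^2$, we have $p\le\beta_j/\zeta\le1/4$. Let

$$E=\Big\{u:\Pr_{w\sim\tau_{t_j-t_{j+1}}}[u+w\notin\mathcal G_j]\le p\Big\}.$$

As $\xi^2Q\ge3$, Lemma 9 gives $\tau_{t_{j+1}}(E^c)\le\beta_j^3\le\zeta\beta_{j+1}$.

By Lemma 8, we can apply Lemma 7 to $\Omega_j$ and $E$, with $b=4rL_j$ and $c=8pr$. We use the samples at scale $t_{j+1}$, which are independent of $\Omega_j$. Here $b+c\le L_{j+1}$. Also $r/n\le\zeta^4$ and $\beta_{j+1}=\zeta^2\beta_j$, so

$$c/n\le8\beta_j\zeta^3=8\zeta\beta_{j+1}.$$

Finally, $\tau_{t_{j+1}}(\mathcal N^c)\le r^{-4}\le\zeta\beta_{j+1}$. Adding the three contributions gives

$$\mathbb E\big[\tau_{t_{j+1}}(\mathcal G_{j+1}^c)\mid\Omega_j\big]\le10\zeta\beta_{j+1}.$$

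Markov's inequality again gives the claim.

*Last step.* With probability at least $1-10K\zeta$, all rounds succeed, and then $\tau_{8m}(\mathcal G_K^c)\le r^{-3}$. Apply Lemma 9 with $t=8m$, $t'=1$ and $\xi=1/4$. The set

$$E=\Big\{u:\Pr_{w\sim\tau_{8m-1}}[u+w\notin\mathcal G_K]\le r^{-3/2}\Big\}$$

satisfies $\tau_1(E^c)\le r^{-3m/2}$. By Lemma 8, an $(\Omega_K,4rL_K)$-independent list in $E$ has at most $8r^{-1/2}<1$ members. In particular, no single $u\in E$ forms such a list. This means that $\|e_u\|_{\Omega_K}<4rL_K\le(6r)^{K+1}$ for every $u\in E$. ∎

## D Proof of Theorems 1 and 3

**Proof of Theorem 3(b).** Suppose first that $s\ge100\lambda^{-2}$. The average of $|e_v\rangle\langle e_v|$ over the $n$ samples from $\tau_1$ has mean $\Sigma$. Its expected squared Hilbert–Schmidt error is at most $1/n\le\lambda^2/100$. Thus $\Sigma\preceq S_\Omega+\lambda$ with probability at least $0.99$.

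Otherwise, put $r=2s$, so that $r\le\lambda^{-10}$. Take $K=\lceil6/\theta\rceil$ and the corresponding $\kappa$. Let $m\ge1$ be the least power of two with $r^{-m}\le\lambda/2$. Either $m=1$ or $r^m<4/\lambda^2$, so in both cases $r^m\le\lambda^{-10}$.

Apply (7) with $t=1$ and with $\lambda^{C_\theta}$ in place of $\lambda$. The hypothesis of Proposition 10 on $\mathcal N$ then holds with

$$\eta=2\lambda^{C_\theta}r^{5\kappa m}\le2\lambda^{C_\theta-50\kappa}.$$

For sufficiently large $C_\theta$, its other hypotheses also hold, and its failure probability is at most $0.01$. Put $L=(6r)^{K+1}$. On the successful event, averaging over $u\sim\tau_1$ and using $|e_u\rangle\langle e_u|\preceq1$ on the exceptional set gives

$$\Sigma\preceq L^2(S_\Omega+\eta)+\lambda/2.$$

We have $L^2\le r^{4K+4}\le\lambda^{-40K-40}$. Taking $C_\theta\ge50\kappa+40K+43$ ensures both $L^2\eta\le\lambda/2$ and $L^2\le s^{C_\theta}$. ∎

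For part (a), we apply Proposition 10 at many scales. Rarer frequencies are represented less accurately, but their small probability compensates for the loss.

**Proof of Theorem 3(a).** Take $K=6$, the corresponding $\kappa$, and $J=32\kappa$. These are absolute constants, and $J$ is a power of two. Lemma 5 gives $d_J(\lambda)\le(3s)^J$. Put $r=2(3s)^J$ and $L=(6r)^7$, and take $W$ from (7) with $t=J$.

Consider the levels $m=J,2J,4J,\dots,m_*$, where $m_*$ is the first with $r^{-m_*}\le\lambda/8$. Then

$$m_*\le J+\frac{2\ln(8/\lambda)}{\ln r}.$$

For sufficiently large $C$, there are at most $3s$ levels, $T\ge\kappa m_*$, and $n\ge3200s^2r^{J/2}$.

*Rare frequencies.* Every power of two in $[m,\kappa m]$ is a multiple of $J$, and $5\kappa m/J\le m/4$. By (7), Proposition 10 applies at level $m$ with $\eta_m=2\lambda r^{m/4}$. Define

$$Z_m=\{u:|e_u\rangle\langle e_u|\not\preceq L^2(S_\Omega+\eta_m)\}.$$

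Except with probability $180sr^{-1/4}\le0.005$, we have $\tau_1(Z_m)\le r^{-m}$ at every level.

Define also $Z_{J/2}=\{u:\ell_1(u)>sr^{J/2}\}$. Since $\mathbb E_{\tau_1}\ell_1=d(\lambda)\le s$, this set has measure at most $r^{-J/2}$. It is covered by $Z_{m_*}$ and the sets $Z_{m/2}\setminus Z_m$, where $m$ runs over the levels. Therefore

$$\mathbb E_{\tau_1}\big[\mathbf 1_{Z_{J/2}}|e_u\rangle\langle e_u|\big]\preceq\frac\lambda8+\sum_mr^{-m/2}L^2\big(S_\Omega+2\lambda r^{m/4}\big)\preceq S_\Omega+\frac\lambda4.\tag{9}$$

The last step uses $L^2\sum_mr^{-m/4}\le2r^{28-J/4}\le1/16$.

*Common frequencies.* Put $y_u=\mathbf 1[u\notin Z_{J/2}]\,(\Sigma+\lambda)^{-1/2}e_u$. Then $\mathbb E_{\tau_1}\|y_u\|^4\le s^2r^{J/2}$. Consider the average of $|y_u\rangle\langle y_u|$ over the $n$ samples from $\tau_1$. By Chebyshev's inequality, it is within $1/4$ of its mean in Hilbert–Schmidt norm, except with probability $0.005$. On this event,

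$$\mathbb E_{\tau_1}\big[\mathbf 1_{Z_{J/2}^c}|e_u\rangle\langle e_u|\big]\preceq S_\Omega+\tfrac14(\Sigma+\lambda).\tag{10}$$

Adding (9) and (10) gives $\frac34\Sigma\preceq2S_\Omega+\lambda/2$, which proves the claim. ∎

**Proof of the last assertion of Theorem 3.** Put $A=B^2S_\Omega+\lambda$. As an element of $L^2(\rho)$, each $f\in\mathcal F$ equals $\Sigma^{1/2}g$ for some $g$ with $\|g\|\le\|f\|_{\mathcal F}$. Hence $\Sigma\preceq A$ implies $\langle f|A^{-1}|f\rangle\le\|f\|_{\mathcal F}^2$.

Set $h=A^{-1}f$ and $a_v=B^2\langle e_v|h\rangle$. Then

$$f=\sum_{v\in\Omega}a_ve_v+\lambda h,\qquad B^{-2}\|a\|_2^2+\lambda^{-1}\|\lambda h\|^2=\langle f|A^{-1}|f\rangle\le\|f\|_{\mathcal F}^2.$$

Taking real parts gives a model of the form (1) with the required error and coefficient norm. ∎

**Proof of Theorem 1.** In either part of Theorem 3, choose the smallest admissible $s$ that is also at least $\ln\ln(1/\lambda)$. Then choose the smallest admissible $n$ and $T$. The number $j_*=\lfloor\log_2T\rfloor$ is $\widetilde O(1)$.

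Consider a batch of $2n(j_*+2)^2$ samples from $\nu$. By a Chernoff bound, it contains $n$ samples at every scale $j\le j_*$, except with probability $(j_*+1)\mathrm e^{-n/4}\le0.1$. Given their scales, the samples are independent Gaussians. So each batch achieves (2), with the stated coefficient bound, with probability at least $1/2$.

Adding frequencies preserves the conclusion. Hence $\lceil\log_2(1/\epsilon)\rceil$ independent batches suffice. ∎

## E Proof of Theorems 2 and 4

Theorem 2 follows from the parameters in Theorem 4, so we prove the latter.

**Proof of Theorem 4.** Take $C'_\theta\ge13C_\theta+7$ sufficiently large. Write $\lambda'=\lambda^{C'_\theta}$ and $N=N_1$. Fix a test point $x$ with $|f^*(x)|>\delta$ and $\langle k_x|(\Gamma+\lambda')^{-1}|k_x\rangle\le s$. Almost every $x$ has these properties. We show that one vote has the wrong sign at $x$ with probability at most $0.04$.

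*The empirical distribution.* Let $\hat\Gamma=\frac1N\sum_i|k_{x_i}\rangle\langle k_{x_i}|$. The operator

$$(\Gamma+\lambda')^{-1/2}(\hat\Gamma-\Gamma)(\Gamma+\lambda')^{-1/2}$$

has expected squared Hilbert–Schmidt norm at most $s^2/N$. Thus $\hat\Gamma+\lambda'\succeq\frac12(\Gamma+\lambda')$ with probability at least $0.99$. Condition on inputs for which this holds. Almost surely,

$$\langle k_{x'}|(\hat\Gamma+\lambda')^{-1}|k_{x'}\rangle\le2s\qquad\text{for }x'\in\{x,x_1,\dots,x_N\}.\tag{11}$$

Let $\rho'$ give mass $1/2$ to $x$ and mass $1/(2N)$ to each $x_i$. Its covariance operator dominates $\hat\Gamma/2$. By (11), its degree of freedom at $\lambda'$ is at most $4s$.

*Approximation.* Let $z(\cdot)$ be the vector of cosine and sine features, so that $\hat f_{\Omega,\alpha}=\alpha\cdot z$. The frequencies are independent of $\rho'$, so Theorem 3(b) applies to $\rho'$ with $4s$ in place of $s$. With probability at least $0.99$, there is an $\alpha^*$ whose residual $\Delta=f^*-\alpha^*\cdot z$ satisfies

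$$\mu\|\alpha^*\|_2^2\le1,\qquad\Delta(x)^2\le2\lambda R^2,\qquad\sum_i\Delta(x_i)^2\le2N\lambda R^2.\tag{12}$$

*Leverage of the test point.* Put $g=(\hat\Gamma+\lambda')^{-1}k_x$ and $w_i=g(x_i)/N$. By (11),

$$k_x-\sum_iw_ik_{x_i}=\lambda'g,\qquad N\|w\|_2^2+\lambda'\|g\|_{\mathcal F}^2\le2s.$$

Consider the functional $\phi(F)=F(x)-\sum_iw_iF(x_i)$ on $L^2(\rho')$. Its squared norm is at most $2+2N\|w\|_2^2\le6s$. Moreover,

$$\mathbb E_{v\sim\tau_1}|\phi(e_v)|^2=\|\lambda'g\|_{\mathcal F}^2\le2s\lambda'.$$

Let $\ell'$ be the score $\ell_1$ for $\rho'$ and $\lambda'$. These two bounds and the Cauchy–Schwarz inequality give $|\phi(e_v)|^2\le8s\lambda'\ell'(v)$.

For large $C'_\theta$, the list has $|\Omega|\le n(1+\log_2T)\le s^4$ members. Apply Proposition 6, Markov's inequality and a union bound. With probability at least $0.99$, every $v\in\Omega$ satisfies

$$\ell'(v)\le(500s|\Omega|)^T\le s^{6T}=(s/\lambda)^{6C_\theta}\le\lambda^{-12C_\theta}.$$

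Put $\zeta=z(x)-\sum_iw_iz(x_i)$. On this event,

$$\|\zeta\|_2^2=\sum_{v\in\Omega}|\phi(e_v)|^2\le8s^5\lambda^{C'_\theta-12C_\theta}\le\mu s/N.$$

The last inequality uses $8s^4\le\lambda^{-4}$, $N\le\lambda^{-2}$ and $1/\mu\le\lambda^{-C_\theta-1}$.

Let $Z$ have rows $z(x_i)^\top$, and put $G=Z^\top Z+\mu$. For all vectors $a$ and $b$ of matching sizes,

$$(Z^\top a+b)^\top G^{-1}(Z^\top a+b)\le\|a\|_2^2+\|b\|_2^2/\mu.\tag{13}$$

Since $z(x)=Z^\top w+\zeta$, we obtain $z(x)^\top G^{-1}z(x)\le3s/N$.

*Prediction error.* Put $\xi_i=y_i-f^*(x_i)$ and $\boldsymbol\Delta=(\Delta(x_i))_i$. The ridge solution $\hat\alpha$ satisfies

$$\hat\alpha\cdot z(x)-f^*(x)=z(x)^\top G^{-1}Z^\top\xi+z(x)^\top G^{-1}(Z^\top\boldsymbol\Delta-\mu\alpha^*)-\Delta(x).$$

Given the inputs and frequencies, the $\xi_i$ are independent and centered, with variance at most $1$. So the first term has variance at most $3s/N$. Its modulus exceeds $\delta/2$ with probability at most $0.01$.

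By (12) and (13), the second term has modulus at most $\sqrt{6s\lambda R^2+3s/N}<\delta/5$. The third has modulus at most $\delta/10$.

Thus, with probability at least $0.96$, the error is less than $\delta$ and the vote equals $\operatorname{sign}f^*(x)$. The votes are independent given $x$. At least half of them are wrong with probability at most $2^V(0.04)^{V/2}\le2^{-V}\le\epsilon$.

The excess classification error is at most the probability of disagreeing with $\operatorname{sign}f^*$. Integrating over $x$ completes the proof. ∎

## F Examples, and a kernel for which optimization is necessary

The first proposition is a standard Taylor estimate. We include it to show that the constants do not depend on $D$.

**Proposition 11 (Data on polynomial patches).** *Suppose that $\rho$ is supported on $P$ patches of diameter at most $a$. Each patch is the image of $[-1,1]^{D_0}$ under a polynomial map of degree at most $b$. Then*
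$$d(\lambda)=O\big(P\log^{D_0}(1/\lambda)\big).$$
*If $\rho$ also dominates $c/P$ times the image of the uniform distribution under each map, then*
$$d_\infty(\lambda)=O\big(P\log^{2D_0}(1/\lambda)\big).$$
*The constants depend only on $a,b,c$ and $D_0$.*

**Proof.** Fix a point $x_0$ of a patch and put $y=x-x_0$. Up to an isometry,

$$k_x=\mathrm e^{-\|y\|^2/2}\bigoplus_{j\ge0}\frac{y^{\otimes j}}{\sqrt{j!}}.$$

For some $J=O(\log(1/\lambda))$, the terms with $j>J$ have total squared norm at most $\lambda$ throughout the patch. The remaining part is $\mathrm e^{-\|y\|^2/2}$ times a vector-valued polynomial of degree at most $bJ$ in $D_0$ parameters. It lies in a space of dimension at most $(bJ+1)^{D_0}$. Applying (4) to the sum of these $P$ spaces gives the first bound.

For the second bound, let $\|f\|_{\mathcal F}=1$. On the patch, $f$ is within $\sqrt\lambda$ of $\mathrm e^{-\|y\|^2/2}p$, where $p$ is a polynomial of degree at most $bJ$ in the parameters. Expansion in Legendre polynomials gives $\sup|p|^2\le(bJ+1)^{2D_0}\,\mathbb E|p|^2$ under the uniform distribution. The Gaussian factor lies in $[\mathrm e^{-a^2/2},1]$. Hence

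$$|f(x)|^2\le O(PJ^{2D_0})\big(\|f\|_{L^2(\rho)}^2+\lambda\big)=O(PJ^{2D_0})\,\langle f|(\Gamma+\lambda)|f\rangle.$$

Taking the supremum over $f$ bounds $\langle k_x|(\Gamma+\lambda)^{-1}|k_x\rangle$. ∎

**Proposition 12 (Separation for an additive kernel).** *Let $k(x,x')=\frac1D\sum_j\cos(x_j-x'_j)$ and $\lambda=1/(4D)$. Consider any distribution of lists of $M\le1/(64\lambda)$ frequencies in $\mathbb R^D$. There is an input distribution with $d(\lambda)\le6$ for which (2) fails with probability at least $1/2$, even with unrestricted coefficients.*

**Proof.** For an index $i$ and sign vectors $\sigma,\sigma'\in\{\pm1\}^D$, let

$$X=\omega\sigma+\omega'\sigma'+\pi b\,\mathbf u_i+2\pi Z.$$

Here $\mathbf u_i$ is the $i$th coordinate vector. The variables $\omega,\omega'\in[0,2\pi)$, $b\in\{0,1\}$ and $Z\in\{1,\dots,L\}^D$ are independent and uniform.

The functions $\mathrm e^{\pm\mathrm iX_j}$ take at most six distinct forms. Thus the integral operator has rank at most $6$, and $d(\lambda)\le6$. The target $f(x)=\cos(x_i)/\sqrt D$ has RKHS norm $1$ and $\|f\|_{L^2(\rho)}^2=2\lambda$.

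For $v\in\mathbb Z^D$, the features $e_{\pm v}$ are orthogonal to $f$ unless $v_i$ is odd and $|v\cdot\sigma|=|v\cdot\sigma'|=1$. Suppose that $v$ has $w\ge1$ nonzero entries, and choose $i,\sigma,\sigma'$ uniformly and independently. The Littlewood–Offord bound of Erdős (1945) states that $v\cdot\sigma$ takes any given value with probability at most $\binom w{\lfloor w/2\rfloor}2^{-w}\le w^{-1/2}$. So $e_v$ fails to be orthogonal to $f$ with probability at most

$$\frac wD\Big(\frac2{\sqrt w}\Big)^2=\frac4D.$$

Since $M\le D/16$, we can fix $i,\sigma,\sigma'$ so that, with probability at least $3/4$ over the list, every integer frequency in it gives features orthogonal to $f$.

Fix such a list, and group the frequencies $\pm v$ by their class $c$ modulo $\mathbb Z^D$. Every function in their span has the form $g=\sum_cg_c(\omega,\omega',b)\chi_c(Z)$, where $\chi_c(Z)=\mathrm e^{2\pi\mathrm ic\cdot Z}$ and $g_0\perp f$. As $L\to\infty$, the Gram matrix of the finitely many $\chi_c$ tends to the identity. Hence, uniformly in $g$,

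$$\|g\|^2\ge(1-o(1))\sum_c\|g_c\|^2,\qquad|\langle f|g\rangle|\le\|f\|\sum_{c\ne0}\|g_c\|\,|\mathbb E\chi_c|=o(1)\|g\|.$$

The squared distance from $f$ to the span therefore tends to $2\lambda$. By Fatou's lemma, for a sufficiently large fixed $L$, it exceeds $\lambda$ with probability at least $1/2$. ∎
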